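# The Price of an Unknown Prior in Data Aggregation under Local Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local information privacy (LIP) improves data aggregation by fitting each user's mechanism to the prior of her data. We determine how much of this utility survives when only the curator knows the prior. Users are independent and report once, the private input takes $d$ values, and utility is the reduction in mean square error. The *price* of a query is the smallest factor by which one mechanism, private for all priors, approximates the optimal LIP utility at every prior. At every privacy budget $\epsilon$, the price is $\Theta(1)$ for histograms and $\Theta(\log^2 d)$ for summation, with absolute constants. Randomized response, unary encoding and fully random local hashing lose a factor $\Omega(d)$ for summation. For equally spaced values and each fixed $\epsilon$, we find the exact leading constant of the price. For fixed $\epsilon$, the largest price among vector queries of polynomial aspect ratio is $d^{1/3}$ up to logarithmic factors. By contrast, a user who knows the prior gains at most a factor 4 from relaxing local differential privacy to LIP.

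**Index Terms:** privacy-preserving data aggregation, local information privacy, uncertain prior, universal optimality

## 1 Introduction

A data collector can often predict a user's answer better than the user's device can. A navigation service holds years of location traces, and a utility company knows the consumption of similar households. Such knowledge may be proprietary, or may arrive only after collection. The curator can then use it for decoding, but the user cannot use it for perturbation.

### 1.1 Context-Aware Local Privacy

Jiang, Li and Tandon [1] studied LIP as a prior-dependent relaxation of local differential privacy (LDP). They measure a mechanism by the mean square error (MSE) of the curator's Bayes estimator. They design randomized response (RR), unary encoding (UE) and local hashing (LH) mechanisms for summation and histograms.

Their improvement over LDP has two sources: the privacy constraint is weaker, and the mechanism is fitted to the prior. This paper measures the two separately.

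### 1.2 A Prior Known Only to the Curator

The model of [1] includes a user who is uncertain about a prior that the curator knows exactly. That user maximizes her smallest utility over the plausible priors. Closed forms are given for binary data and within the UE family, and the general problem is treated numerically.

When all priors are plausible, the smallest utility is zero for every mechanism, because a point mass leaves nothing to learn. We therefore compare a mechanism, at each prior, with the best LIP mechanism for that prior. The worst ratio measures how far a mechanism for uncertain priors can be improved.

### 1.3 Related Work

Ghosh, Roughgarden and Sundararajan [3] showed that one differentially private mechanism for a count is optimal for all Bayesian consumers. Brenner and Nissim [4] ruled this out for sums and histograms, already for one record with three values, and suggested studying approximate versions. A recent paper [5] quantifies the loss under LDP when the receivers' utilities are unknown. In our setting the query and the loss are known and only the prior is hidden, as in coding with decoder side information [6]. We know of no earlier bounds on the resulting ratio.

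Optimized UE is due to Wang et al. [2]. Sampling one scale per user appears in range queries [7] and Gaussian estimation [8]. The mechanism in our Theorem 2 is the hierarchical histogram of [7], for which we prove a new guarantee at every prior. Edmonds, Nikolov and Ullman [9] used factorization norms to prove an $\Omega(\log^2d)$ sample bound for threshold queries at small $\epsilon$. The logarithmic growth of the underlying norm is classical [10]. The same phenomenon drives our summation bound, which concerns Bayesian utility, holds at every $\epsilon$ and has a sharp constant.

We also use staircase mechanisms [11], identities of Stein–Weiss type for the Hilbert transform of a set [12], [13], Gaussian rounding [14], and random metric partitions [15], [16].

### 1.4 Main Contributions

(1) We show that, for a known prior, LIP has at most 4 times the utility of LDP. For histograms, one prior-free mechanism is within an absolute constant of the LIP optimum at every prior.

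(2) For summation over any $d$ distinct reals, we prove that the price is $\Theta(\log^2d)$, uniformly in $\epsilon$. Every symmetric mechanism loses a factor $\Omega(d)$.

(3) For the values $1,\dots,d$ and fixed $\epsilon$, we show that the price is $(C_\epsilon+o(1))\ln^2d$, with $C_\epsilon$ explicit.

(4) We construct vector queries of price $\Omega(d^{1/3})$ at every $\epsilon$. For fixed $\epsilon$ and polynomial aspect ratio, no query exceeds this by more than logarithmic factors.

### 1.5 Paper Organization

Section 2 relates the privacy notions, and Section 3 defines the price. Section 4 gives the mechanisms and lower bounds. Section 5 evaluates the sharp constant, and Section 6 concludes. The theorems are proved in the appendices.

## 2 Privacy Definitions and Relationships

### 2.1 Privacy Definitions

The private input $X$ lies in $\mathcal X=\{1,\dots,d\}$, $d\ge2$, and has prior $P=(P_x)$. A mechanism $\mathbf q$ has finitely many outputs, with $q_y(x)=\Pr(Y=y\mid X=x)$. Public randomness counts as part of $Y$. Write $r_y(x)=q_y(x)/\Pr(Y=y)$, and for $\epsilon>0$ put
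$$\lambda=e^\epsilon,\qquad K=\lambda+1,\qquad \kappa=(1-1/\lambda)^2 .$$

**Definition 1 (LDP).** A mechanism is $\epsilon$-LDP if $q_y(x)\le\lambda q_y(x')$ for all $x,x',y$.

**Definition 2 (LIP [1]).** A mechanism is $\epsilon$-LIP for $P$ if $1/\lambda\le r_y(x)\le\lambda$ on the support of $P$. It is worst-case LIP (WC-LIP) if this holds for every $P$.

WC-LIP is equivalent to LDP [1]. We call a mechanism *capped* for $P$ if $r_y(x)\le K$ on the support of $P$. This is a bound of $\ln K$ on pointwise maximal leakage [17].

### 2.2 Relationships among the Definitions

**Lemma 1.** *Fix $P$ and the law of $Y$.*

*(i) The map $r\mapsto1/\lambda+(1-1/\lambda)r$ takes the capped mechanisms onto the $\epsilon$-LIP mechanisms.*

*(ii) The map $r\mapsto(1+r)/2$ takes $\epsilon$-LIP mechanisms to $\epsilon$-LDP mechanisms.*

*Proof.* Set $r=1$ outside the support of $P$. Both maps preserve the identities $\sum_xP_xr_y(x)=1$ and $\sum_y\Pr(Y=y)r_y(x)=1$. The first sends $[0,K]$ onto $[1/\lambda,\lambda]$. The second sends $[1/\lambda,\lambda]$ onto an interval whose endpoints have ratio $\lambda$. ∎

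## 3 Models and Problem Formulation

### 3.1 System Model and Utility

A *query* is an injective map $x\mapsto f_x\in\mathbb R^k$. For summation the $f_x$ are real numbers, and for a histogram they are the standard basis vectors. Independent users each send one report, and the curator estimates $\sum_if_{X_i}$ by its conditional mean. The MSE is additive over users [1, Theorem 1], so we consider one user.

Put
$$\mu=Ef_X,\qquad g_x=f_x-\mu,\qquad w_x=P_xg_x .$$
For $S\subseteq\mathcal X$, let $P_S$ and $w_S$ be the sums over $S$. Note that $w_{\mathcal X}=0$. The MSE equals $E\|g_X\|^2-U(P,\mathbf q)$, where
$$U(P,\mathbf q)=E\big\|E[g_X\mid Y]\big\|^2=\sum_y\frac{\|\sum_xw_xq_y(x)\|^2}{\sum_xP_xq_y(x)}\tag{1}$$
is the utility gain maximized in [1]. Post-processing cannot increase $U$, and a public random choice among mechanisms has their average utility. Every function $\phi$ of the output satisfies
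$$U\ge2E\langle g_X,\phi\rangle-E\|\phi\|^2,\qquad U\cdot E\|\phi\|^2\ge(E\langle g_X,\phi\rangle)^2.\tag{2}$$

### 3.2 Problem Formulation for a Fixed Prior

Let $U^*(P)$ be the supremum of $U(P,\mathbf q)$ over all mechanisms that are $\epsilon$-LIP for $P$. We do not use the closed form of [1, Theorem 3], because that mechanism satisfies LIP only when every positive $P_x$ is at least $1/K$.

For a function $h$ on $\mathcal X$, let $\|h\|_*^2$ be the supremum of $E\|E[h_X\mid Y]\|^2$ over capped mechanisms. As a supremum of seminorms, $\|\cdot\|_*$ is a seminorm.

**Proposition 1.** *We have $U^*(P)=\kappa\|g\|_*^2$. The optimal $\epsilon$-LDP utility at $P$ is at least $U^*(P)/4$. For real-valued $h$,*
$$\|h\|_*^2\le Eh^2,\qquad\|h\|_*^2\le K\big[(Eh_+)^2+(Eh_-)^2\big].\tag{3}$$

*Proof.* We have $E[g_X\mid Y=y]=\sum_xw_xr_y(x)$ and $w_{\mathcal X}=0$. So the maps of Lemma 1 multiply this vector by $1-1/\lambda$ and by $1/2$, respectively.

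The first bound in (3) is Jensen's inequality. For the second, use $E[h\mid Y]^2\le E[h_+\mid Y]^2+E[h_-\mid Y]^2$ and $0\le E[h_\pm\mid Y]\le KEh_\pm$. ∎

### 3.3 Problem Formulation for an Unknown Prior

**Definition 3 (Price).** The price of a mechanism and the price of a query are
$$\Gamma(f,\mathbf q)=\sup_P\frac{U^*(P)}{U(P,\mathbf q)},\qquad\Gamma_\epsilon(f)=\inf_{\mathbf q\ \epsilon\text{-WC-LIP}}\Gamma(f,\mathbf q).$$
The supremum excludes point masses.

The mechanism may depend on $f$ and $\epsilon$, but not on $P$. Clearly $\Gamma_\epsilon(f)\ge1$. By Proposition 1, using the best prior-dependent LDP mechanism as the benchmark changes the price by a factor of at most 4.

## 4 Mechanism Design and Utility-Privacy Tradeoff

We first give one tool for achievability and one for converses, and then apply them to three kinds of query.

### 4.1 Unary Encoding on a Partition

Fix a partition of $\mathcal X$ and $s\in(0,1)$, and let $Z=1+(\lambda-1)s$. The mechanism $\mathrm{UE}(s)$ releases one bit $Y_c$ for each cell $c$, independently given $X$. The bit has mean $\lambda s/Z$ if $X\in c$, and mean $s$ otherwise.

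Given $X\in c$, the output has density $\lambda^{Y_c}/Z$ with respect to independent Bernoulli$(s)$ bits. Hence the mechanism is $\epsilon$-LDP. The choice $s=1/K$ is the optimized UE of [2].

**Lemma 2.** *For every prior, $\mathrm{UE}(1/K)$ has utility*
$$U\ge\frac\kappa{16}\sum_c\frac{\|w_c\|^2}{P_c+1/K}.$$

*Proof.* Let $\beta=1/2-1/K$, so that $\beta^2\ge\kappa/16$. The bit $Y_c$ has mean $m_c=1/K+\beta P_c$ and variance at most $m_c-\beta^2P_c^2$. Distinct bits have covariance $-\beta^2P_cP_{c'}$. So the covariance matrix is at most $\mathrm{diag}(m_c)$ in the semidefinite order.

Also $E[g_XY_c]=\beta w_c$. Taking $\phi=\sum_c\beta w_c(Y_c-m_c)/m_c$ in (2) gives $U\ge\beta^2\sum_c\|w_c\|^2/m_c$. ∎

### 4.2 A Converse for All Mechanisms

Fix a symbol $\theta$ and weights $\alpha_x\ge0$. Put $z_x=\alpha_x(f_x-f_\theta)$ for $x\ne\theta$, and $z_\theta=-\sum_{x\ne\theta}z_x$. For $W>0$, call $(\theta,z)$ a *$W$-perturbation* if some unit vector $v$ satisfies
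$$W_\pm:=\sum_{x\ne\theta}\langle v,z_x\rangle_\pm\ge W\quad\text{for both signs.}$$
Write $z_S=\sum_{x\in S}z_x$.

**Lemma 3.** *Let $\mathbf q$ be $\epsilon$-WC-LIP with finite price. There are weights $m_S\ge0$, $S\subseteq\mathcal X$, with $\sum_Sm_S\lambda^{1_S(x)}=1$ for all $x$, such that every $W$-perturbation satisfies*
$$\frac{2KW^2}{\lambda^2}\le\Gamma(f,\mathbf q)\sum_Sm_S\frac{\|z_S\|^2}{\lambda^{1_S(\theta)}}.\tag{4}$$
*In particular, if a random $W$-perturbation satisfies $E\|z_S\|^2\le A|S|/d$ for every $S$, then*
$$\Gamma_\epsilon(f)\ge2W^2/A.\tag{5}$$

*Proof.* We use the staircase decomposition of [11]. For an output $y$, let $S_t=\{x:q_y(x)>(1+t(\lambda-1))\min q_y\}$. Then
$$q_y=(\min q_y)\int_0^1\lambda^{1_{S_t}}\,dt.$$
Let $m_S$ be the total coefficient of $\lambda^{1_S}$ over all $y$. Then $\mathbf q$ is a post-processing of the mechanism that outputs $S$ with probability $m_S\lambda^{1_S(x)}$.

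Take $P_x=\delta\alpha_x$ for $x\ne\theta$, and put the remaining mass on $\theta$. As $\delta\to0$ we have $w=\delta z+O(\delta^2)$, so (1) gives
$$U(P,\mathbf q)\le\delta^2(\lambda-1)^2\sum_Sm_S\frac{\|z_S\|^2}{\lambda^{1_S(\theta)}}+o(\delta^2).$$

To bound $U^*$ from below, send each $x\ne\theta$ to the output $+$ or $-$ according to the sign of $\langle v,f_x-f_\theta\rangle$, breaking ties arbitrarily. Split $\theta$ among $+$, $-$ and a third output so that $\Pr(+)=\Pr(-)=1/K$. For small $\delta$ this is possible because $K>2$. The mechanism is capped because $1/P_\theta\le K$.

The variance of $E[\langle v,f_X-f_\theta\rangle\mid Y]$ under this mechanism is
$$\delta^2\big[K(W_+^2+W_-^2)-(W_+-W_-)^2\big]\ge2K\delta^2W_+W_-.$$
Thus $U^*(P)\ge2\kappa K\delta^2W^2$, which gives (4).

Finally, $\lambda1_S\le\lambda^{1_S}$ implies $\sum_Sm_S|S|/d\le1/\lambda$. Averaging (4) and using $K\ge\lambda$ gives (5). ∎

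### 4.3 Histogram Estimation

**Theorem 1 (Histograms).** *Choose $\mathrm{UE}(1/K)$ or $\mathrm{UE}(1/2)$ on singletons by a fair public coin. For the histogram query, this mechanism has price at most $256$, for every $d$ and $\epsilon$.*

The proof is in Appendix A. The second component handles priors with one dominant symbol. For histograms, the weaker constraint and the user's knowledge of the prior are together worth only a constant factor in utility gain.

### 4.4 Summation

Let $f_1<\dots<f_d$ be real. Call a mechanism *symmetric* if permuting its inputs only relabels its outputs. The WC-LIP versions of RR and UE are symmetric, and so is LH with a uniformly random hash function.

**Proposition 2.** *Every symmetric $\epsilon$-WC-LIP mechanism has price at least $\lfloor(d-1)/2\rfloor$ for summation.*

*Proof.* Let $n=\lfloor(d-1)/2\rfloor\ge1$ and $\theta=n+1$. Put $z_{\theta\pm t}=\pm1/n$ for $1\le t\le n$, and $z=0$ elsewhere. This is a $1$-perturbation.

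By symmetry, the weight $m_S$ constructed in Lemma 3 depends only on $|S|$. The average of $z_S^2$ over sets of a given size is
$$\frac2n\cdot\frac{|S|(d-|S|)}{d(d-1)}\le\frac2n\cdot\frac{|S|}d.$$
Now apply (4) and $\sum_Sm_S|S|/d\le1/\lambda$. ∎

Using the order of the values reduces this price exponentially.

**Theorem 2 (Summation).** *There are absolute constants $c,C>0$ such that, for every $\epsilon>0$ and any $d\ge2$ distinct real values,*
$$c\log^2d\le\Gamma_\epsilon(f)\le C\log^2d.$$

The proof is in Appendix B. No privacy budget, however large, removes the loss. For equally spaced values we can say exactly how the budget enters. Define
$$\Phi(s)=\frac{s(1-s)\,[\,2-s+(1+s)/\lambda\,]}{3\,[\,1+(\lambda-1)s\,]},\qquad\Phi^*=\max_{0\le s\le1}\Phi(s)=\Phi(s^*).\tag{6}$$

**Theorem 3 (Exact leading constant).** *Fix $\epsilon>0$ and let $f_x=x$. As $d\to\infty$,*
$$\Gamma_\epsilon(f)=(C_\epsilon+o(1))\ln^2d,\qquad C_\epsilon=\frac{2(\lambda+1)}{\pi^2\lambda^2\Phi^*}.$$
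*The lower bound holds for every choice of $d$ distinct real values.*

The proof is in Appendix C. The mechanism draws a bin width log-uniformly, shifts the bins at random, and applies $\mathrm{UE}(s^*)$ to them.

The hard priors above are concentrated near one symbol, and the price compares reductions in MSE. The next result shows that the MSE itself suffers, even for flat priors.

**Proposition 3.** *Let $f_x=x$ and $d=2^n$. For every $\epsilon$-WC-LIP mechanism there is a prior, uniform on an interval of at least two symbols, under which its MSE is at least $(1-8\epsilon/n)\mathrm{Var}(X)$. For the same prior, an $\epsilon$-LIP mechanism has MSE at most $3e^{-\epsilon}\mathrm{Var}(X)$.*

*Proof.* Let $X-1$ be uniform, with binary digits $B_1,\dots,B_n$ listed from the most significant. The numbers $I_i=I(B_i;Y\mid B_{<i})$ sum to $I(X;Y)\le\epsilon$. For $j\le i$, the inequalities of Jensen and Pinsker give
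$$E\big(E[B_i\mid Y,B_{<j}]-\tfrac12\big)^2\le I_i/2.$$

Conditioning on $B_{<j}$ gives an interval prior of variance at least $4^{n-j}/4$. Its utility, averaged over $B_{<j}$, is at most
$$\Big(\sum_{i\ge j}2^{n-i}\sqrt{I_i/2}\Big)^2\le4^{n-j}\sum_{i\ge j}2^{j-i}I_i.$$
Averaged also over $j$, the ratio $U/\mathrm{Var}(X)$ is therefore at most $8\epsilon/n$.

For any such prior, reveal the first $\lfloor\log_2K\rfloor$ free digits, or all of them if there are fewer. This mechanism is capped, and it leaves at most a fraction $4/K^2\le1/\lambda$ of the variance. Proposition 1 gives $U^*\ge(1-1/\lambda)^3\mathrm{Var}(X)$. ∎

### 4.5 General Queries

The *aspect ratio* $\Delta$ of a query is the largest distance between two of its values divided by the smallest.

**Theorem 4 (General queries).**

*(a) For each odd prime $p$ there is a query on $d=p^3$ symbols, with $k=p(p-1)/2$ coordinates in $\{-1,0,1\}$, such that $\Gamma_\epsilon(f)\ge(p-1)/6$ for every $\epsilon>0$.*

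*(b) There is an absolute constant $C$ such that every query in $\mathbb R^k$ satisfies*
$$\Gamma_\epsilon(f)\le Ce^{2\epsilon}\log^2(2\Delta)\,\min\{\sqrt k,\ d^{1/3}\log^4d\}.$$

The proof is in Appendix D. Adding symbols cannot lower the price. By Bertrand's postulate, part (a) therefore gives $\Omega(d^{1/3})$ for every $d$, with each added symbol mapped to a new basis vector.

Thus, for fixed $\epsilon$ and $\Delta\le d^{O(1)}$, both exponents in (b) are optimal. The hard query tabulates $p$ attributes at once, and the hard priors make one attribute, unknown to the user, much easier to report than the others.

## 5 Evaluation

The table evaluates (6) numerically. The number $1/s^*$ plays the role of a hash range.

| $\epsilon$ | $\to0$ | 1 | 2 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $C_\epsilon$ | $16/\pi^2\approx1.62$ | 1.00 | 0.67 | 0.42 | $3/\pi^2\approx0.30$ |
| $1/s^*$ | 2 | 2.9 | 4.3 | 10 | $\sim\sqrt{3e^\epsilon/2}$ |
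| $e^\epsilon+1$ | 2 | 3.7 | 8.4 | 56 | $\sim e^\epsilon$ |

The two limits of $C_\epsilon$ differ by a factor of only $16/3$. The parameter $1/s^*$ grows like $e^{\epsilon/2}$, whereas the standard choice for frequency estimation is $e^\epsilon+1$ [2].

## 6 Conclusion

When the input itself is the secret, relaxing LDP to LIP multiplies the reduction in MSE by at most 4. The user's knowledge of the prior can be worth much more. Its value is a constant for histograms and $\Theta(\log^2d)$ for sums. For fixed $\epsilon$ and polynomial aspect ratio, its largest value over all queries is $d^{1/3}$ up to logarithms. The optimal dependence on $\epsilon$ and $\Delta$ in Theorem 4(b) remains open, as does the latent-variable case.

## Appendix A: Proof of Theorem 1

Let $\tau_x=\min(P_x,1-P_x)$ and $T_x=\tau_x^2/(\tau_x+1/K)$. Apply (3) to the indicator of the less likely of the events $X=x$ and $X\ne x$. It shows that coordinate $x$ contributes at most $\min(\tau_x,K\tau_x^2)\le2T_x$ to the utility of a capped mechanism. Hence $U^*\le2\kappa\sum_xT_x$.

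We have $\|w_x\|\ge P_x(1-P_x)\ge\tau_x/2$. By Lemma 2, $\mathrm{UE}(1/K)$ has utility at least $\frac\kappa{64}\sum_{x:P_x\le1/2}T_x$.

At most one symbol $x$ has $P_x>1/2$. With $\beta$ as in Lemma 2, $\mathrm{UE}(1/2)$ gives
$$\Pr(Y_x=0)=1/K+\beta\tau_x,\qquad E[g_X1_{Y_x=0}]=-\beta w_x.$$
By (1) applied to this single bit, its utility is at least $\kappa T_x/64$. The mixture therefore has utility at least $\frac\kappa{128}\sum_xT_x\ge U^*/256$. ∎

## Appendix B: Proof of Theorem 2

**Upper bound.** Let $L=\lceil\log_2d\rceil+1$, and draw $j$ uniformly from $\{0,\dots,L-1\}$. Apply $\mathrm{UE}(1/K)$ to the partition into consecutive runs of $2^j$ symbols, the last possibly shorter.

Write $T(I)=w_I^2/(P_I+1/K)$. An interval $I$ is a disjoint union of at most $2L$ dyadic cells $c$. By Cauchy–Schwarz, $T(I)\le2L\sum_cT(c)$ over these cells. Lemma 2 then shows that every family of disjoint intervals satisfies
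$$\sum_IT(I)\le32L^2U/\kappa.\tag{7}$$

Scan the symbols with $g_x>0$ from the largest down. Cut them greedily into intervals $J_1,\{x_1\},\dots,J_m,\{x_m\},J_{m+1}$ such that
$$P_{J_i}<1/K\quad(i\le m+1),\qquad\pi_i:=P_{J_i}+P_{x_i}\ge1/K\quad(i\le m).$$
Empty $J_i$ and $m=0$ are allowed. Let $T_+$ be the sum of $T$ over all these intervals.

Since $g\ge g_{x_i}$ on $J_i$, Cauchy–Schwarz gives
$$T(J_i)+T(\{x_i\})\ge\frac{(g_{x_i}\pi_i)^2}{\pi_i+2/K}\ge\frac{g_{x_i}^2\pi_i}3.$$
The set $\{x_i\}\cup J_{i+1}$ contributes at most $2g_{x_i}^2\pi_i$ to $Eg_+^2$. Now (3) gives
$$\|g_+1_{\mathcal X\setminus J_1}\|_*^2\le6T_+,\qquad\|g_+1_{J_1}\|_*^2\le Kw_{J_1}^2\le2T_+.$$
Hence $\|g_+\|_*^2\le(\sqrt6+\sqrt2)^2T_+\le15T_+$. In the same way $\|g_-\|_*^2\le15T_-$, using intervals inside $\{g<0\}$. By (7),
$$U^*=\kappa\|g\|_*^2\le30\kappa(T_++T_-)\le960L^2U.$$

**Lower bound.** Since $\Gamma_\epsilon\ge1$, we may assume that $d$ is large. Let $n=\lfloor d/4\rfloor$, and draw $\theta$ uniformly from $\{n+1,\dots,d-n\}$. Put
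$$z_{\theta\pm t}=\pm\Big(\frac1t-\frac1{n+1}\Big)\quad(1\le t\le n),$$
and $z=0$ elsewhere. This is a $W$-perturbation with $W=\ln(d/4)-1$.

As a function of $\theta\in\mathbb Z$, the sum $z_S$ is a convolution of $1_S$. Its Fourier multiplier has modulus
$$\Big|2\sum_{t=1}^n\Big(1-\frac t{n+1}\Big)\frac{\sin t\xi}t\Big|.$$
The expression inside is a Fejér mean of the function $\pi-\xi$ on $(0,2\pi)$, so its modulus is at most $\pi$. By Plancherel's theorem,
$$Ez_S^2\le\frac{\pi^2|S|}{d-2n}\le\frac{2\pi^2|S|}d.$$
Then (5) gives $\Gamma_\epsilon(f)\ge W^2/\pi^2$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Lower Bound

**Step 1. An identity on the circle.** Let $S\subseteq[0,1)$ be a finite union of intervals, of measure $s$, and let
$$H_S(t_0)=\mathrm{p.v.}\int_S\cot\pi(t-t_0)\,dt.$$
The function $F=1_S-iH_S$ is the boundary value of an analytic function in the disc. That function takes the value $s$ at the origin and, by the theorem of M. Riesz, lies in every Hardy space of finite exponent. Thus $\int F^2=s^2$ and $\int F^3=s^3$.

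Taking real parts gives $\int H_S^2=s-s^2$ and $\int_SH_S^2=(s-s^3)/3$. Therefore
$$\int H_S^2\,\lambda^{-1_S}=\Phi(s)\int\lambda^{1_S}\le\Phi^*\int\lambda^{1_S}.\tag{8}$$

**Step 2. The perturbation.** The cotangent has the wrong sign far from $t_0$. We add a correction whose effect is small at a random scale.

Fix integers $M\ge3$ and $J\ge1$, and let $n=\lfloor d/M^J\rfloor$. Identify symbol $x$ with $[x-1,x)$. Draw $j$ uniformly from $\{1,\dots,J\}$ and, independently, $t_0$ uniformly from $[0,nM^J)$. Let $\theta$ be the symbol containing $t_0$.

Divide this range into blocks of length $D=nM^j$, and let $I$ be the block containing $t_0$. Divide $I$ into $M$ equal sub-blocks, and suppose $t_0$ lies in the $i$-th. Call the draw *good* if $1<i<M$, which has probability $1-2/M$.

Let $\chi$ equal $-M(M-i)$ on the sub-blocks to the left of the $i$-th, zero on the $i$-th, and $M(i-1)$ on those to its right. Then $\int_I\chi=0$ and $|\chi|\le M^2$. Define
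$$\omega(t)=\frac{1_I(t)}D\Big(\pi\cot\frac{\pi(t-t_0)}D+\chi(t)\Big),\qquad z_x=\mathrm{p.v.}\int_{x-1}^x\omega(t)\,dt.$$
The $z_x$ sum to zero.

For a good draw, $(t-t_0)\omega(t)\ge0$. Inside the $i$-th sub-block this holds because $|t-t_0|<D/2$. To its right, $t-t_0\le D(1-1/M)$, so the cotangent term is at least $-\pi\cot(\pi/M)\ge-M$, while $\chi\ge M$. The left side is symmetric. Moreover,
$$W_\pm\ge\int_1^{D/M}\frac\pi D\cot\frac{\pi t}D\,dt=\ln\frac{\sin(\pi/M)}{\sin(\pi/D)}\ge\ln\frac n2.$$
So for large $d$, a good draw is a $\ln(n/2)$-perturbation for any increasing values $f_x$.

**Step 3. Averaging.** Write $z_S=\pi H+e$. Here $H$ is the transform of Step 1 for $S\cap I$, with $I$ rescaled to $[0,1)$, and $e=D^{-1}\int_{S\cap I}\chi$. By (8) and the normalization of the weights $m_S$,
$$\sum_Sm_SE\big[H^2\lambda^{-1_S(\theta)}\big]\le\Phi^*.$$

Because $\chi$ has mean zero, $e^2$ is at most $M^4$ times the variance of the densities of $S$ in the sub-blocks of $I$. Averaged over $I$, this variance is the squared norm of one martingale increment of $1_S$. The increments for different $j$ are orthogonal, so $Ee^2\le M^4/J$.

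Average (4) over the good draws, and apply Minkowski's inequality together with $\sum_Sm_S\le1$. This gives
$$\Big(1-\frac2M\Big)\frac{2K}{\lambda^2}\ln^2\frac n2\le\Gamma(f,\mathbf q)\Big(\pi\sqrt{\Phi^*}+\frac{M^2}{\sqrt J}\Big)^2.$$
Take the infimum over $\mathbf q$. Then let $d\to\infty$, $J\to\infty$ and $M\to\infty$, in that order.

### C.2 Upper Bound

**Step 1. The mechanism.** Fix $\eta\in(0,1/4)$, and put $s=s^*$ and $\Lambda=\ln(d/\eta^2)$. Draw a width $\ell$ with density $1/(\Lambda\ell)$ on $[\eta,d/\eta]$. Tile $\mathbb R$ by a uniformly shifted grid of width $\ell$, and apply $\mathrm{UE}(s)$ to its cells.

It suffices to release the induced partition of $\mathcal X$ and the bits of its cells, which is a finite output. The curator can resample everything else, since its conditional law does not depend on $X$.

Fix a prior, and let $W=Eg_+=Eg_-$. By Proposition 1,
$$U^*\le2\kappa KW^2.\tag{9}$$

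Suppose first that $|w_x|>\eta W$ for some $x$. With probability at least $1/\Lambda$ we have $\ell\le1$, and then $x$ is alone in its cell. Using the bit of that cell in (2) gives
$$U\ge(\lambda s/Z-s)^2\eta^2W^2/\Lambda.$$
So $U^*/U=O_{\epsilon,\eta}(\log d)$ in this case. From now on assume $|w_x|\le\eta W$ for all $x$.

**Step 2. A test function.** Number the cells as $\mu+\ell[n-u,n+1-u)$, $n\in\mathbb Z$. Here $u$ is uniform on $(0,1)$ and independent of $(\ell,X)$. Define
$$c_n=\ln\Big|\frac{n+1-u}{n-u}\Big|,\qquad\phi_0=\lambda^{-Y_0}\sum_nc_n(Y_n-s).$$
The series converges in $L^2$. Put
$$A=s(1-s)(1-s+s/\lambda),\qquad B=s(1-s)Z/\lambda.$$

Fix the grid and use the independence of the bits. For an input in cell $n\ne0$, the mean of $\phi_0$ is $(\lambda-1)(Ac_n-Bc_0)/Z$. For an input in cell $0$, the mean is zero and the second moment is
$$V(u)=\frac1Z\Big(Bc_0^2+A\sum_{n\ne0}c_n^2\Big).$$
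For any other input, the second moment is at most $\lambda V(u)$, because the output densities differ by a factor of at most $\lambda$.

Let $h_2$ be the binary entropy in nats, extended by zero beyond $1$. We use the standard integrals
$$\int_0^1\ln^2\frac{1-u}u\,du=\int_0^\infty\ln^2\Big(1+\frac1t\Big)dt=\frac{\pi^2}3,\qquad\int_0^1\frac{h_2(t)}t\,dt=\frac{\pi^2}6.$$
They give
$$V:=E_uV(u)=\frac{\pi^2(B+2A)}{3Z}=\pi^2\Phi^*.$$

Let $\psi(t)$ be the mean of $\phi_0$, averaged over $u$, when the input is $\mu+t\ell$. By reflection, $\psi$ is odd. For $t>0$,
$$\psi(t)=\frac{\lambda-1}Z\Big(A\,E_u\big[c_{\lfloor t+u\rfloor}1_{t+u\ge1}\big]+B\,h_2(t)\Big)\ge0.$$
For $n\ge1$, the integral of $dt/t$ over $[n-u,n+1-u)$ is $c_n$. Hence
$$\int_0^\infty\psi(t)\frac{dt}t=\frac{\lambda-1}Z\Big(\frac{\pi^2A}3+\frac{\pi^2B}6\Big)=\frac{(\lambda-1)V}2.\tag{10}$$

**Step 3. The two moments.** Let $b=\max(1,\eta W)$ and $\phi=\phi_01_{\ell\ge\eta b}$. At most two symbols have $|g_x|<1$. So the symbols with $|g_x|<b$ contribute at most $2\eta W$ to $E|g_X|=2W$.

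For every other symbol, the retained widths include $[\eta|g_x|,|g_x|/\eta]$. Since $t\psi(t)\ge0$ for all $t$,
$$E[g_X\phi]\ge\frac{2(1-\eta)W}\Lambda\int_\eta^{1/\eta}\psi(t)\frac{dt}t.\tag{11}$$

The input lies in cell $0$ whenever $|g_X|\le\eta\ell$ and $\eta<u<1-\eta$. By Markov's inequality,
$$\Pr(\ell\ge\eta b,\ |g_X|>\eta\ell)\le\frac1\Lambda\int_{\eta b}^\infty\frac{2W}{\eta\ell^2}\,d\ell\le\frac2{\eta^3\Lambda}.$$
Consequently,
$$E\phi^2\le V+\lambda\int_{u\notin(\eta,1-\eta)}V(u)\,du+\frac{2\lambda V}{\eta^3\Lambda}.\tag{12}$$

Combining (9), (11) and (12) with (2) bounds $U^*/U$ by a quantity that does not depend on the prior. Let $d\to\infty$ and then $\eta\to0$. By (10),
$$\limsup_{d\to\infty}\frac{\Gamma_\epsilon(f)}{\ln^2d}\le\frac{2\kappa K}{(\lambda-1)^2V}=C_\epsilon.\qquad∎$$

## Appendix D: Proof of Theorem 4

### D.1 The Construction

The symbols are the polynomials $x$ of degree at most 2 over $\mathbb F_p$. For $a\in\mathbb F_p$ and $1\le b\le(p-1)/2$, define the coordinate
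$$f^{a,b}_x=1_{x(a)=b}-1_{x(a)=-b}.$$
The query is injective. Under the uniform law, the values of $x$ at any three distinct points are independent and uniform.

Let $\theta$ be the zero polynomial, so that $f_\theta=0$. Draw $(a,b)$ uniformly, let $\nu$ be uniform on $\{x:x(a)=\pm b\}$, and put $z_x=\nu_xf_x$. These vectors sum to zero, by the symmetry $x\mapsto-x$. The coordinate $(a,b)$ shows that this is a $\frac12$-perturbation.

We bound the three kinds of coordinates of $z_S=E_\nu[f1_S]$.

- The coordinates $(a,b')$ with $b'\ne b$ vanish.
- The functions $f^{a',b'}$ with $a'\ne a$ are orthogonal in $L^2(\nu)$, with squared norm $2/p$. By Bessel's inequality they contribute at most $(2/p)\nu(S)$. Also $E\nu(S)\le\frac p{p-1}\cdot\frac{|S|}d$.
- The coordinate $(a,b)$ equals $\frac p2E_{\rm unif}[f^{a,b}1_S]$. All $k$ coordinate functions are orthogonal under the uniform law, with squared norm $2/p$. So its mean square over $(a,b)$ is at most $\frac1k\cdot\frac{p^2}4\cdot\frac2p\cdot\frac{|S|}d=\frac1{p-1}\cdot\frac{|S|}d$.

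Thus (5) applies with $A=3/(p-1)$, and gives $\Gamma_\epsilon(f)\ge(p-1)/6$.

### D.2 The Upper Bound

**Step 1. Reduction to kernels.** A *kernel* is a positive semidefinite $d\times d$ matrix $G$ with diagonal entries at most 1. Put
$$\|w\|_G^2=\sum_{x,x'}G_{xx'}\langle w_x,w_{x'}\rangle.$$
This is linear and monotone in $G$. If $G$ is the Gram matrix of vectors $u_x$, then $\|w\|_G=\|\sum_xw_xu_x^\top\|_F$.

Given $G$, raise its diagonal entries to 1 to obtain $G'\succeq G$. Publish the signs $h_x$ of a centered Gaussian vector with covariance $G'$, and report $h_X$ by binary $\epsilon$-LDP randomized response. Given $h$, (2) shows that the utility is at least $(\frac{\lambda-1}K)^2\|\sum_xw_xh_x\|^2$.

We have $Eh_xh_{x'}=\frac2\pi\arcsin G'_{xx'}$. This matrix dominates $\frac2\pi G'$, by the power series of $\arcsin$ and the Schur product theorem [14]. On the other hand, an LIP mechanism has $|r_y(x)-1|\le\lambda-1$. Hence
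$$U\ge\frac2\pi\Big(\frac{\lambda-1}K\Big)^2\|w\|_G^2,\qquad U^*\le(\lambda-1)^2\max_{\|v\|=1}\Big(\sum_x|\langle v,w_x\rangle|\Big)^2.$$

Say that a quantity depending on $P$ and a unit vector $v$ has *cost* $T$ if it is at most $T\|w\|_G$ for a kernel $G$ independent of $P$ and $v$. Costs add: average the kernels with weights proportional to their costs, and apply Cauchy–Schwarz. If $\sum_x|\langle v,w_x\rangle|$ has cost $T$, then
$$\Gamma_\epsilon(f)\le\tfrac\pi2K^2T^2.\tag{13}$$

Scale $f$ so that its distances lie in $[1,\Delta]$. Then $\|g_x\|\le\Delta$. At most one symbol has $\|g_x\|<1/2$, and its term has cost 1 with the identity kernel.

**Step 2. Low rank.** Fix $C\subseteq\mathcal X$, an orthogonal projection $\Pi$ of rank at most $r$, and $0<a\le b$. Put $y_x=\Pi g_x$ and $C'=\{x\in C:a\le\|y_x\|\le b\}$. We claim that
$$\sum_{x\in C'}P_x|\langle v,y_x\rangle|\quad\text{has cost}\quad O\big(r^{1/4}\log(2b/a)\big),\tag{14}$$
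with a kernel supported on $C\times C$.

For each power of two $\sigma\in[a,2b]$, define on $C\times C$ the kernel
$$G^\sigma_{xx'}=e^{-\|\Pi(f_x-f_{x'})\|^2/2\sigma^2}=\gamma_x\gamma_{x'}e^{\langle y_x,y_{x'}\rangle/\sigma^2},\qquad\gamma_x=e^{-\|y_x\|^2/2\sigma^2}.$$
The first form shows that it does not depend on $P$. In the second form, every term of the exponential series is positive semidefinite. Keeping only the linear term and projecting each $w_x$ by $\Pi$ gives
$$\|w\|_{G^\sigma}\ge\|\Sigma_\sigma\|_F,\qquad\Sigma_\sigma=\sum_{x\in C}P_x\frac{\gamma_x}\sigma y_xy_x^\top.$$

Each $x\in C'$ has a scale with $\|y_x\|\le\sigma<2\|y_x\|$, and there $\gamma_x/\sigma\ge1/(4\|y_x\|)$. Therefore
$$4\sum_\sigma\Sigma_\sigma\succeq\Sigma:=\sum_{x\in C'}P_x\frac{y_xy_x^\top}{\|y_x\|},\qquad\text{so}\qquad\|\Sigma\|_F\le4\sum_\sigma\|w\|_{G^\sigma}.$$
By Cauchy–Schwarz,
$$\Big(\sum_{x\in C'}P_x|\langle v,y_x\rangle|\Big)^2\le(v^\top\Sigma v)\operatorname{tr}\Sigma\le\sqrt r\,\|\Sigma\|_F^2.$$
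This proves (14).

Taking $C=\mathcal X$, $\Pi$ the identity, $a=1/2$ and $b=\Delta$ gives the $\sqrt k$ bound through (13).

**Step 3. Localization.** Cover the symbols with $\|g_x\|\ge1/2$ by the $O(\log2\Delta)$ shells
$$A_R=\{x:R/2\le\|g_x\|<R\},\qquad R=1,2,4,\dots$$
By (13), it remains to show that $\sum_{x\in A_R}|\langle v,w_x\rangle|$ has cost $O(d^{1/6}\log^2d)$.

We use the random partition of [15], [16]. Let $L=\sum_{j\le d}1/j$. Order the symbols at random, and draw $\tau$ uniformly from $[0,4RL]$. Assign each symbol to the first symbol whose value is within distance $\tau$ of its own.

A nonempty shell has diameter at most $2R$. It is split only if the first ball that meets it fails to contain it. For this ball to belong to the $j$-th closest symbol, $\tau$ must lie in an interval of length $2R$, and that symbol must precede the $j-1$ closer ones. So the shell is split with probability at most $\sum_j\frac1{2Lj}=\frac12$.

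Put $\bar R=9RL$. Every cell has diameter at most $\bar R$. If a cell $C$ contains the nonempty shell, then also $\|g_x\|\le\bar R$ throughout $C$.

Step 4 builds a kernel $G_C$, supported on $C\times C$ and determined by $C$ and $R$, which gives the required bound whenever $A_R\subseteq C$. The kernel $E\sum_CG_C$ then gives it for every prior, at an extra factor $\sqrt2$ in cost.

**Step 4. One cell.** Fix a value $o$ taken by $f$ on $C$. Let $\Pi$ project onto the top $r=\lceil d^{2/3}\rceil$ eigenvectors of $\sum_{x\in C}(f_x-o)(f_x-o)^\top$, or onto all of $\mathbb R^k$ if $k\le r$. The trace of this matrix is at most $d\bar R^2$. So the numbers $b_x=\langle v,\Pi^\perp(f_x-o)\rangle$ satisfy
$$\sum_{x\in C}b_x^2\le d\bar R^2/r\le d^{1/3}\bar R^2.\tag{15}$$
Let $I_C$ be the identity kernel on $C$. We treat $\Pi g_x$ and $\Pi^\perp g_x$ separately.

For the projected part, the symbols of $A_R$ with $\|\Pi g_x\|<R/\sqrt d$ contribute at most
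$$\frac2{\sqrt d}\sum_{x\in C}\|w_x\|\le2\|w\|_{I_C}.$$
By (14) with $a=R/\sqrt d$ and $b=R$, the remaining symbols have cost $O(d^{1/6}\log d)$.

For the other part, write $\langle v,\Pi^\perp g_x\rangle=c+b_x$, where $c$ does not depend on $x$. Let $G$ be the Gram matrix of the vectors
$$u_x=\frac1{\sqrt3}\Big(1,\ \frac{f_x-o}{\bar R},\ \frac{\|f_x-o\|^2}{\bar R^2}\Big),\qquad x\in C.$$
Put $\rho_x=\|g_x\|^2/\bar R^2$. Expanding around $o$ gives $\rho_x=\langle u_x,\zeta\rangle$ for a vector $\zeta$ with $\|\zeta\|\le5$. Hence
$$\Big|\sum_{x\in C}P_x\rho_x(c+b_x)\Big|\le\Big\|\sum_{x\in C}\rho_xw_x\Big\|\le5\|w\|_G.$$
Since $P_x\rho_x\le\|w_x\|/\bar R$, (15) gives $\sum_{x\in C}P_x\rho_x|b_x|\le d^{1/6}\|w\|_{I_C}$. Therefore
$$\sum_{x\in C}P_x\rho_x|c+b_x|\le\Big|\sum_{x\in C}P_x\rho_x(c+b_x)\Big|+2\sum_{x\in C}P_x\rho_x|b_x|\le5\|w\|_G+2d^{1/6}\|w\|_{I_C}.$$

On $A_R$ we have $\rho_x\ge(18L)^{-2}$, so this part has cost $O(d^{1/6}\log^2d)$. All the kernels used are determined by $C$ and $R$, and their weighted average is the required $G_C$. ∎
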